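\documentclass[reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{hyp}[thm]{HYPOTHESIS}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{nott}{Notation}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ip}[1]{\langle #1\rangle}
\allowdisplaybreaks

\begin{document}
\title[Strong approximation for Ornstein-Uhlenbeck drift estimators]{Optimal strong approximation for the drift estimators of an Ornstein-Uhlenbeck process driven by a general Gaussian noise}
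\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Chen, Gu and Li (2021) study the least squares estimator and the moment estimator for an Ornstein-Uhlenbeck process whose noise is a Gaussian perturbation of fractional Brownian motion. They obtain central limit theorems with rates for $H<\frac38$, a range which Chen and Li (2023) enlarged to $H<\frac12$. In this paper, under the same hypothesis, we approximate the whole trajectories of both estimators by a single Brownian motion and find the exact order of the error. For $H<\frac12$ it is $\log T$, with an exponential inequality of Koml\'os-Major-Tusn\'ady type. For $\frac12<H\le\frac58$ it is $(\log T)^{(2-2H)/(3-4H)}$. For $\frac58<H<\frac34$ no power of $\log T$ can be achieved. We deduce two-sided functional Berry-Ess\'een bounds. The proof combines a martingale embedding with an adapted isometry, which is built from two triangular truncations in a Haar basis.
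\end{abstract}
\maketitle

\section{Introduction}

The paper \cite{CGL} deals with the estimation of $\theta>0$ from one continuous trajectory of the solution of
\begin{equation}\label{sde}
\mathrm{d}X_t=-\theta X_t\dif t+\mathrm{d}G_t,\qquad X_0=0.
\end{equation}
The noise $G$ is a continuous centered Gaussian process, and its increments need not be stationary. We use the integrated form of Hypothesis 1.2 of \cite{CGL}, which is implied by the original one.

\begin{hyp}\label{hyp}
For some $H\in(0,\frac12)\cup(\frac12,1)$ and all $s,t\ge0$,
\[
\E[G_tG_s]=\tfrac12\big(t^{2H}+s^{2H}-|t-s|^{2H}\big)+\int_0^t\!\!\int_0^s\Psi(u,v)\dif v\dif u,
\qquad |\Psi(u,v)|\le C_H'(uv)^{H-1}.
\]
\end{hyp}

The examples in \cite{CGL} include the fractional and sub-fractional Brownian motions and, up to a constant factor, the bi-fractional one. The least squares estimator (LSE), defined through a Skorohod integral, and the moment estimator (ME) are
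\begin{equation}\label{estimators}
\hat\theta_t=\theta-\frac{\int_0^tX_u\dif G_u}{\int_0^tX_u^2\dif u},\qquad
\tilde\theta_t=\Big(\frac1{H\Gamma(2H)t}\int_0^tX_u^2\dif u\Big)^{-\frac1{2H}}.
\end{equation}

The main theorem of \cite{CGL} says that, for $H<\frac38$, both $\sqrt T(\hat\theta_T-\theta)$ and $2H\sqrt T(\tilde\theta_T-\theta)$ converge in law to $\mathcal N(0,\theta\sigma_H^2)$. By the reflection formula, the constant given there equals
\[
\sigma_H^2=(4H-1)\Big(1-\frac1{\cos2\pi H}\Big),\qquad \sigma_{1/4}^2=\frac2\pi .
\]
The Berry-Ess\'een bound of \cite{CGL} has order $T^{-\min(1/2,\,3/2-4H)}$, with a logarithm at $H=\frac14$. Chen and Li \cite{CL} improved it to $T^{-1/2}$ for all $H<\frac12$, and Chen and Zhou \cite{CZ} treated $\frac12<H<\frac34$. For fractional Brownian noise, the limit laws are in \cite{HNZ} and an asymptotic expansion is in \cite{TY}. These results describe the law of an estimator at one time $T$.

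It is natural to ask how closely the whole trajectory of an estimator follows a Brownian motion. For sums of i.i.d.\ variables with an exponential moment, the error is $O(\log T)$ by the theorem of Koml\'os, Major and Tusn\'ady \cite{KMT}. Under dependence, polynomial rates were obtained in \cite{BLW}; see also \cite{Sharp}. The logarithmic and polylogarithmic rates of \cite{MR,CDKM} require geometric or stretched exponential mixing. For functionals of stationary Gaussian sequences there are functional limit theorems \cite{NN} and laws of the iterated logarithm \cite{APP}. These works do not answer our question, because $X$ is neither Markov nor stationary, its correlations decay polynomially, and for $H>\frac12$ they are not integrable.

To state our results, put $a=H\Gamma(2H)\theta^{-2H}$ and $d_t=\int_0^t(\E X_u^2-a)\dif u$, and define
\begin{equation}\label{Theta}
\hat\Theta_t=\frac{t(\hat\theta_t-\theta)}{\sqrt\theta\,\sigma_H},\qquad
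\tilde\Theta_t=\frac{2Ht(\tilde\theta_t-\theta)+\beta_t}{\sqrt\theta\,\sigma_H},\qquad
\beta_t=\begin{cases}0,&H<\frac12,\\ \theta d_t/a,&H>\frac12.\end{cases}
\end{equation}

\begin{thm}\label{thm strong}
Let Hypothesis~\ref{hyp} hold with $H\in(0,\frac12)\cup(\frac12,\frac58]$, and set
\[
\gamma=\begin{cases}1,&\text{when }H\in(0,\frac12),\\[2pt]
\dfrac{2-2H}{3-4H},&\text{when }H\in(\frac12,\frac58].\end{cases}
\]
On an extension of the probability space there is a standard Brownian motion $W$ such that
\begin{equation}\label{as upper}
\limsup_{t\to\infty}\frac{|\hat\Theta_t-W_t|+|\tilde\Theta_t-W_t|}{(\log t)^\gamma}\le C\qquad a.s.
\end{equation}
When $H<\frac12$, there is moreover a random variable $\zeta\ge1$ with $\E e^{c\zeta}\le C$ such that, almost surely,
\begin{equation}\label{kmt}
|\hat\Theta_t-W_t|+|\tilde\Theta_t-W_t|\le C\log t+\zeta\qquad\text{for all }t\ge\zeta.
\end{equation}
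\end{thm}

Theorem~\ref{thm strong} contains the strong consistency and the asymptotic normality proved in \cite{CGL}. It also gives the joint functional central limit theorem, and the exact speed of consistency:
\[
\limsup_{t\to\infty}\frac{\sqrt t\,(\hat\theta_t-\theta)}{\sqrt{2\log\log t}}
=\limsup_{t\to\infty}\frac{2H\sqrt t\,(\tilde\theta_t-\theta)}{\sqrt{2\log\log t}}=\sqrt\theta\,\sigma_H\qquad a.s.
\]

\begin{remark}
The deterministic term $\beta_t$ is $O(t^{2H-1})$, so it does not affect these consequences. By \eqref{D formula} below, it is bounded for fractional Brownian motion. For sub-fractional Brownian motion with $H>\frac12$ we have $\Psi(u,v)=-H(2H-1)(u+v)^{2H-2}$. Then $|\beta_t|$ has exact order $t^{2H-1}$, and it cannot be left out of \eqref{as upper}.
\end{remark}

Neither the exponent $\gamma$ nor the threshold $\frac58$ can be improved, for any noise in the class.

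\begin{thm}\label{thm lower}
Let Hypothesis~\ref{hyp} hold, let $\Theta$ be $\hat\Theta$ or $\tilde\Theta$, and let $W$ be any standard Brownian motion on any extension of the probability space. When $H\le\frac58$,
\[
\liminf_{T\to\infty}\frac1{(\log T)^\gamma}\sup_{T/4\le t\le T}|\Theta_t-W_t|\ge c\qquad a.s.
\]
When $\frac58<H<\frac34$, the same holds with $T^{(8H-5)/64}$ in place of $(\log T)^\gamma$.
\end{thm}

\begin{remark}
The exponent $(8H-5)/64$ serves only to exclude logarithmic rates. We do not determine the exact rate for $\frac58<H<\frac34$.
\end{remark}

For $\varepsilon\in(0,\frac12]$ and $p\ge1$, let $\mathcal W_p$ be the $p$-Wasserstein distance on $C[\varepsilon,1]$ with the uniform norm. The next result is a Berry-Ess\'een bound for trajectories.

\begin{thm}\label{thm functional}
Let Hypothesis~\ref{hyp} hold with $H\le\frac58$, let $\Theta$ be $\hat\Theta$ or $\tilde\Theta$, and let $W$ be a standard Brownian motion. For all sufficiently large $T$,
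\[
c\,\frac{(\log T)^\gamma}{\sqrt T}\le
\mathcal W_p\Big(\big(T^{-1/2}\Theta_{uT}\big)_{u\in[\varepsilon,1]},\,(W_u)_{u\in[\varepsilon,1]}\Big)
\le C_{p,\varepsilon}\frac{(\log T)^\gamma}{\sqrt T}.
\]
\end{thm}

At a single time, the classical method of cumulants gives a complement with relative error.

\begin{thm}\label{thm cramer}
Let Hypothesis~\ref{hyp} hold with $H<\frac12$, let $\Theta$ be $\hat\Theta$ or $\tilde\Theta$, and let $\bar\Phi$ be the standard normal tail function. For all sufficiently large $T$ and $0\le z\le c\sqrt T$,
\[
\Big|\log\frac{P(\pm\Theta_T>z\sqrt T)}{\bar\Phi(z)}\Big|\le C\,\frac{1+z^3}{\sqrt T}.
\]
\end{thm}

Using this for $z\le T^{1/6}$, and monotonicity for larger $z$, one recovers the Berry-Ess\'een bounds of \cite{CGL,CL}.

Our proof starts by writing $\int_0^t(X_u^2-\E X_u^2)\dif u$ as a stochastic integral in an auxiliary time. Integrating an adapted isometry against the same noise produces a Brownian motion in $t$, and the problem is to choose this isometry well. Martingale embeddings were used for quantitative central limit theorems by Eldan, Mikulincer and Zhai \cite{EMZ}. The dyadic scheme goes back to \cite{KMT}, and Chatterjee \cite{Cha} showed that strong approximations can be derived from the concentration of a random variance. The additional ingredients here are Lemma~\ref{isometry}, the two truncations \eqref{Z def}, and the concentration argument in Proposition~\ref{prop U}. The lower bound for $H\le\frac58$ adapts the method of large increments of Erd\H os and R\'enyi \cite{ER}.

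From now on Hypothesis~\ref{hyp} is in force with $H<\frac34$. The letters $c,C$ denote positive constants which depend only on $\theta,H,C_H'$ and may change at each occurrence.

\section{Preliminary}

\begin{nott}
We write $\|\cdot\|$ for the norm of a Hilbert space, and $\|\cdot\|_p$ for the $L^p(\Omega)$ norm of a random variable or vector. The operator, Hilbert-Schmidt and Schatten norms are $\|\cdot\|_\op$, $\|\cdot\|_\HS$ and $\|\cdot\|_{\mathcal S_q}$. A kernel is identified with its integral operator, and a bounded function with its multiplication operator. Set
\[
\alpha=(2H-1)_+,\qquad \psi(t)=(1+|t|)^{H-1},\qquad \rho=\psi^2,
\]
so that $\gamma=\frac{1-\alpha}{1-2\alpha}$. Let $\omega(L)=1$ if $H<\frac58$, and $\omega(L)=\log(e+L)$ if $H=\frac58$. Elementary bounds on $\rho$ and $\psi$ are collected in Lemma~\ref{elementary}.
\end{nott}

Let $r$ be the covariance function of the stationary fractional Ornstein-Uhlenbeck process. By \cite[Section 2]{CKM},
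\begin{equation}\label{r}
r(t)=\frac{\Gamma(2H+1)\sin\pi H}{2\pi}\int_\R e^{itz}\frac{|z|^{1-2H}}{\theta^2+z^2}\dif z,\qquad
r(t)\sim\frac{H(2H-1)}{\theta^2}\,t^{2H-2}\quad(t\to\infty).
\end{equation}
Thus $r(0)=a$ and $|r|\le C\rho$. Plancherel's identity and a Beta integral give
\[
s^2:=\int_\R r(t)^2\dif t=\frac{\sigma^2}2,\qquad\text{where }\ \sigma:=\frac{a\sigma_H}{\sqrt\theta}.
\]
Put $K(u,v)=\E[X_uX_v]$, $K^0(u,v)=r(u-v)$ and $D=K-K^0$. The following comparison is a variant of \cite[Proposition 4.2]{CL}.

\begin{prop}\label{prop cov}
We have $|D(u,v)|\le C\psi(u)\psi(v)$, and hence $|d_t|\le Ct^\alpha$ for $t\ge1$. Moreover,
\begin{equation}\label{sup X}
\Big\|\sup_{j\le t\le j+1}X_t^2\Big\|_p\le Cp,\qquad j\ge0,\ p\ge1.
\end{equation}
\end{prop}
\begin{proof}
We have $X_t=G_t-\theta\int_0^te^{-\theta(t-u)}G_u\dif u$. For fractional Brownian noise this equals $Y_t-e^{-\theta t}Y_0$, where $Y$ is the stationary solution. Integration by parts therefore gives
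\begin{equation}\label{D formula}
D(u,v)=ae^{-\theta(u+v)}-e^{-\theta u}r(v)-e^{-\theta v}r(u)+\int_0^u\!\!\int_0^ve^{-\theta(u-x)-\theta(v-y)}\Psi(x,y)\dif y\dif x .
\end{equation}
Since $\int_0^ue^{-\theta(u-x)}x^{H-1}\dif x\le C\psi(u)$, the bound on $D$ follows. Next,
\[
\E(G_u-G_v)^2\le|u-v|^{2H}+C(u^H-v^H)^2\le C|u-v|^{2H}.
\]
As $K$ is bounded, \eqref{sde} yields $\E(X_u-X_v)^2\le C|u-v|^{2H}$ for $|u-v|\le1$. Dudley's bound and Gaussian concentration \cite{LT} now give \eqref{sup X}.
\end{proof}

For an interval $I\subset[0,\infty)$, write $K_I=\one_IK\one_I$, and similarly for other kernels.

\begin{cor}\label{blocks}
If $|I|\le L$ and $L\ge1$, then
\[
\|K_I\|_\op\le CL^\alpha,\qquad\|K_I\|_\HS^2\le CL,\qquad\text{and, when }H\le\tfrac58,\quad\|K_I\|_{\mathcal S_4}^4\le CL\,\omega(L).
\]
The same bounds hold for $K^0_I$.
\end{cor}
\begin{proof}
For $K_I^0$ the three quantities are at most $C\int_{-L}^L\rho$, $CL\int_\R\rho^2$ and $CL\int_{-L}^L(\rho*\rho)^2$, and Lemma~\ref{elementary} applies. All three norms of $D_I$ are at most $\|D_I\|_\HS\le C\int_I\rho\le CL^\alpha$.
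\end{proof}

Both estimators are governed by the processes
\[
S_t=\int_0^t(X_u^2-\E X_u^2)\dif u,\qquad \hat S_t=S_t+\frac{X_t^2-\E X_t^2}{2\theta},\qquad
y_t=\frac1{at}\int_0^tX_u^2\dif u=1+\frac{S_t+d_t}{at}.
\]
Indeed, the product formula for multiple integrals gives $\int_0^tX_u\dif G_u=\theta\hat S_t$; this is the content of (3.1)--(3.6) in \cite{CGL} and in \cite{CZ}. We always use the resulting continuous versions
\begin{equation}\label{exact}
\hat\theta_t-\theta=-\frac{\theta\hat S_t}{at\,y_t},\qquad\tilde\theta_t=\theta\,y_t^{-1/(2H)}.
\end{equation}

\begin{prop}\label{linear}
Let $\cR_t=|\sigma\hat\Theta_t+\hat S_t|+|\sigma\tilde\Theta_t+S_t|$. For $t\ge1$ with $y_t>0$,
\[
\cR_t\le C\big(1+y_t^{-2-1/(2H)}\big)\Big(1+\frac{S_t^2+\hat S_t^2}t\Big).
\]
\end{prop}
\begin{proof}
By \eqref{exact}, we have $\sigma\hat\Theta_t+\hat S_t=\hat S_t(y_t-1)/y_t$ and
\[
\sigma\tilde\Theta_t+S_t=at\big[2H(y_t^{-1/(2H)}-1)+y_t-1\big]-d_t\one_{\{H<1/2\}}.
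\]
Apply Taylor's formula to the bracket. Then use that $d_t^2\le Ct$, and that $d_t$ is bounded when $H<\frac12$.
\end{proof}

We need a moment inequality for vectors in the second Wiener chaos. It is a known consequence of Lata\l a's theorem; compare \cite{ALM}.

\begin{lemma}\label{chaos}
Let $\xi$ be a standard cylindrical Gaussian vector in a separable Hilbert space. For a finite family $(A_J)$ of trace class operators, let $F=(\ip{\xi,A_J\xi}-\operatorname{tr}A_J)_J$ and
\begin{gather*}
M_1^2=\sum_J\|A_J\|_\HS^2,\qquad M_2^2=\sum_J\|A_J\|_\op^2,\\
M_3=\sup_{\|b\|\le1}\Big\|\sum_Jb_JA_J\Big\|_\HS,\qquad M_4=\sup_{\|b\|\le1}\Big\|\sum_Jb_JA_J\Big\|_\op .
\end{gather*}
Then $M_3\le M_1$, $M_4\le M_2\le M_1$, and for $p\ge2$,
\[
\|F\|_p\le C\big(M_1+\sqrt p\,(M_2+M_3)+pM_4\big).
\]
In particular, $\|F+m\|_p\le Cp\|F+m\|_2$ for every constant vector $m$.
\end{lemma}
\begin{proof}
The comparisons follow from the Cauchy-Schwarz inequality. By symmetrization and approximation we may assume that the $A_J$ are symmetric matrices. Let $\xi',\xi''$ be further independent standard Gaussian vectors. Jensen's inequality and the rotation $(\xi,\xi')\mapsto(\xi-\xi',\xi+\xi')/\sqrt2$ give
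\[
\|F\|_p\le2\big\|(\ip{\xi,A_J\xi'})_J\big\|_p\le\frac C{\sqrt p}\Big\|\sum_J\xi''_J\ip{\xi,A_J\xi'}\Big\|_p .
\]
By \cite[Theorem 1]{Lat}, the last norm is at most $C\sum_{\mathcal P}p^{\#\mathcal P/2}\|A\|_{\mathcal P}$. Here $\mathcal P$ runs over the partitions of the three indices of the array $((A_J)_{ik})$, and $\|A\|_{\mathcal P}$ is the norm of the array as a multilinear form with one Euclidean argument for each block. The partitions $\{J,i,k\}$, $\{J\}\{i,k\}$ and $\{J\}\{i\}\{k\}$ give $M_1$, $M_3$ and $M_4$. Each of the other two gives at most $M_2$. The last claim follows from $\|F+m\|_2^2=2M_1^2+\|m\|^2$.
\end{proof}

Applying the lemma to the single operator $K_I$, we obtain
\begin{equation}\label{increment}
\|S_{t'}-S_t\|_p\le C\big(\sqrt{pL}+pL^\alpha\big),\qquad|t'-t|\le L,\quad L\ge1,\quad p\ge2.
\end{equation}

\section{Strong Approximation: Proof of Theorem~\ref{thm strong}}\label{sec strong}

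In this section $H\le\frac58$. The isometry will come from the following observation.

\begin{lemma}\label{isometry}
Let $V$ be a Euclidean space and $\mathcal H$ an infinite-dimensional Hilbert space. Suppose that the linear maps $A:V\to\mathcal H$ and $Z:V\to V$ satisfy $\|Af\|^2=s^2\|f\|^2+2\ip{f,Zf}$ for all $f\in V$. Then there is a linear isometry $U:V\to\mathcal H\oplus V$ such that
\[
\|(Af,0)-sUf\|\le\frac2s\|Zf\|,\qquad f\in V.
\]
\end{lemma}
\begin{proof}
With $Y=Z/s$ we have $\|sf+Yf\|^2=\|Af\|^2+\|Yf\|^2$. Hence $sf+Yf\mapsto(Af,Yf)$ is a well-defined isometry on a subspace of $V$. Extend it to an isometry $U$ on $V$. Then $(Af,0)-sUf=UYf-(0,Yf)$.
\end{proof}

The assumption determines only the symmetric part of $Z$. We use the remaining freedom to make $Z\one_{[0,t)}$ small for all $t$ in a fine grid at once.

\begin{nott}\label{tree}
Put
\[
\lambda(t)=\log(e^3+t),\qquad\ell(t)=\lambda(t)^{1/(1-2\alpha)}.
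\]
Then $\ell\ge3$, $0\le\ell'\le\frac12$, and
\begin{equation}\label{scales}
\lambda\,\omega\le\ell,\qquad\lambda\,\ell^{2\alpha-1/2}=\sqrt\ell,\qquad\sqrt{\lambda\ell}=\lambda\,\ell^\alpha=\lambda^\gamma .
\end{equation}
Fix a power of two $N\ge32$. All operators act on $L^2=L^2[0,N]$, and no constant will depend on $N$. Let $\cT$ consist of $[0,2N)$ and of all intervals $J=[(k-1)L,kL)\subset[0,N)$, where $k$ is an integer, $L$ is a power of two, and $L\ge\ell(kL)$. Let $\cT_L$ be the set of members of length $L$. Sums over $L$ always run over powers of two with $1\le L\le2N$. For $J=[(k-1)L,kL)\in\cT$, put
\[
\tau(J)=L/k .
\]
If $J\subset[0,N)$, let $h_J$ be the Haar function, equal to $L^{-1/2}$ and $-L^{-1/2}$ on the two halves of $J$. Let $h_{[0,2N)}=N^{-1/2}\one_{[0,N)}$.
\end{nott}

We have $[0,N)\in\cT$. Since $\ell'\le\frac12$, the dyadic parent of any member of $\cT$ contained in $[0,N)$ is again a member. Halving all these members thus partitions $[0,N)$ into \emph{cells}. Their endpoints are integers, which we call \emph{nodes}. A cell $[t,t')$ is not in $\cT$, so $t'-t<\ell(t')$, and therefore $t'-t\le2\ell(t)$. The family $(h_J)_{J\in\cT}$ is an orthonormal basis of the space $V\subset L^2$ of functions that are constant on each cell.

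For a path $\phi\in L^2$, define two symmetric forms by
\[
\cE^0_\phi(f,g)=\ip{f\phi,K^0(g\phi)}-s^2\ip{f,g},\qquad\cE^1_\phi(f,g)=\ip{f\phi,D(g\phi)}.
\]
Let $\chi(x,y)$ equal $1$, $\frac12$ or $0$ according as $x>y$, $x=y$ or $x<y$. Define $Z_\phi=Z_\phi^0+Z_\phi^1$ on $V$ by
\begin{equation}\label{Z def}
\ip{h_J,Z^0_\phi h_I}=\chi(|J|,|I|)\,\cE^0_\phi(h_J,h_I),\qquad
\ip{h_J,Z^1_\phi h_I}=\chi(\tau(J),\tau(I))\,\cE^1_\phi(h_J,h_I).
\end{equation}
The stationary part is truncated according to length. The perturbation is truncated according to both length and position, because $\psi$ is not square integrable when $H>\frac12$. Since $\chi(x,y)+\chi(y,x)=1$, we have
\begin{equation}\label{gram}
\|K^{1/2}(f\phi)\|^2=s^2\|f\|^2+2\ip{f,Z_\phi f},\qquad f\in V.
\end{equation}
Lemmas~\ref{Z0} and \ref{Z1} of the Appendix give the key estimate
\begin{equation}\label{key}
\|Z_X\one_{[0,t)}\|_{x\lambda(t)}\le Cx\sqrt{\ell(t)}\qquad\text{for all nodes $t$ and all }x\ge1.
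\end{equation}

For a linear isometry $U:V\to L^2\oplus V$ and a node $t$, put
\[
R_t(\phi,U)=\big\|\big(K^{1/2}(\one_{[0,t)}\phi),0\big)-sU\one_{[0,t)}\big\|.
\]
Let $\kappa=1$ if $H<\frac12$, and $\kappa=\frac32$ otherwise.

\begin{prop}\label{prop U}
There is a Borel family of isometries $(U_\phi)_{\phi\in L^2}$ such that, for all nodes $t$ and all $x\ge1$,
\[
\|R_t(X,U_X)\|_{x\lambda(t)}\le Cx^{\kappa-1/2}\sqrt{\ell(t)}.
\]
\end{prop}
\begin{proof}
By \eqref{gram} and Lemma~\ref{isometry}, for every $\phi$ there is an isometry $U$ with
\begin{equation}\label{R by Z}
R_t(\phi,U)\le\frac2s\|Z_\phi\one_{[0,t)}\|\qquad\text{for all nodes }t.
\end{equation}
Fix a dense sequence in the separable space of isometries. When $H>\frac12$, let $U_\phi$ be its first element that satisfies \eqref{R by Z} with $1$ added to the right side. This choice is Borel, and \eqref{key} gives the claim.

When $H<\frac12$, we have $\ell=\lambda$ and $\|K\|_\op\le C$. Define
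\[
\Xi(\phi)=\inf_U\ \max_{t\text{ node}}\big(R_t(\phi,U)-C_0\sqrt{\lambda(t)}\big)_+ .
\]
By \eqref{R by Z}, Markov's inequality and \eqref{key} with $x=2$, we can choose $C_0$ so that
\[
P(\Xi(X)>0)\le\sum_{t=1}^\infty(e^3+t)^{-2}<\tfrac12 .
\]
Each function $R_t(\cdot,U)$ is $\|K\|_\op^{1/2}$-Lipschitz on $L^2$, and hence so is $\Xi$. Gaussian concentration about the median \cite{LT} gives $P(\Xi(X)>y)\le\exp(-y^2/(2\|K\|_\op^2))$. Consequently $\|\Xi(X)\|_p\le C\sqrt p$. Let $U_\phi$ be the first element of the dense sequence for which the maximum in the definition of $\Xi$ is at most $\Xi(\phi)+1$. Then $R_t(X,U_X)\le C_0\sqrt{\lambda(t)}+\Xi(X)+1$, which proves the claim.
\end{proof}

\begin{prop}\label{coupling}
On an extension of the probability space there is a standard Brownian motion $(W_t)_{t\ge0}$ such that the variables
\[
\Delta_j=\sup_{j\le t\le j+1}\big(|S_t-\sigma W_t|+|\hat S_t-\sigma W_t|\big)
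\]
satisfy, for all integers $j\ge0$ and all $x\ge1$,
\begin{equation}\label{Delta}
\|\Delta_j\|_{x\lambda(j)}\le Cx^\kappa\lambda(j)^\gamma .
\end{equation}
\end{prop}
\begin{proof}
First, we couple at the nodes. Let $(B_u)_{0\le u\le1}$ be a cylindrical Brownian motion on $L^2\oplus V$, with first component $B'$. For each $u>0$, the random element $X^u=u^{-1/2}K^{1/2}B_u'$ of $L^2$ has the law of $X|_{[0,N]}$. We realize $X|_{[0,N]}$ as $X^1$. It\^o's formula for $\|\one_{[0,t)}K^{1/2}B'_u\|^2$ gives
\[
S_t=2\int_0^1\sqrt u\,\big\langle\big(K^{1/2}(\one_{[0,t)}X^u),0\big),\mathrm{d}B_u\big\rangle .
\]
For each node $t$, define
\[
W_t=\int_0^1\sqrt{2u}\,\big\langle U_{X^u}\one_{[0,t)},\mathrm{d}B_u\big\rangle .
\]
Since each $U_{X^u}$ is an isometry, the martingales that define $W_t$ and $W_{t'}$ have the deterministic bracket $u^2(t\wedge t')$. By L\'evy's theorem, the vector $(W_t)_{t\text{ node}}$ has the law of a Brownian motion at the nodes. We complete it with independent Brownian bridges.

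As $\sigma=\sqrt2\,s$, the difference $S_t-\sigma W_t$ at a node is the terminal value of a continuous martingale with bracket $\int_0^14uR_t(X^u,U_{X^u})^2\dif u$. For $p\ge2$, a continuous martingale $M$ starting at zero satisfies $\|M_1\|_p\le2\sqrt p\,\|\ip{M}_1^{1/2}\|_p$; see \cite{CK}. Minkowski's inequality, Proposition~\ref{prop U} and \eqref{scales} thus give
\begin{equation}\label{node}
\|S_t-\sigma W_t\|_{x\lambda(t)}\le C\sqrt{x\lambda(t)}\,\|R_t(X,U_X)\|_{x\lambda(t)}\le Cx^\kappa\lambda(t)^\gamma .
\end{equation}

Second, let $0\le j<N$ be an integer, let $t$ be the left end of its cell, and let $p=x\lambda(j)$. Then $j-t\le2\ell(t)$, so $\ell(j)\le2\ell(t)$ and $\lambda(j)\le2\lambda(t)$. By \eqref{increment} and \eqref{scales},
\[
\|S_j-S_t\|_p+\|W_j-W_t\|_p\le C\big(\sqrt{p\,\ell(j)}+p\,\ell(j)^\alpha\big)\le Cx\lambda(j)^\gamma .
\]
On $[j,j+1]$, the oscillations of $S$ and $W$ and the supremum of $|\hat S-S|$ have $L^p$ norm at most $Cp$, by \eqref{sup X} and the reflection principle. Together with \eqref{node}, this proves \eqref{Delta} for $j<N$.

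Third, we let $N\to\infty$. Continue each of the two paths beyond $N$ by its conditional law. The resulting laws of $(X,W)$ on $C[0,\infty)^2$ have fixed marginals, so they are tight. Each $\Delta_j$ is a nonnegative continuous function of $(X,W)$. Hence every weak limit point satisfies \eqref{Delta} for all $j$ and $x$. Sampling $W$ from its conditional law given $X$ realizes such a limit on an extension of the original space.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm strong}]
We show that the theorem holds for $-W$, where $W$ is given by Proposition~\ref{coupling}. By \eqref{Delta} and Markov's inequality,
\begin{equation}\label{tail}
P\big(\Delta_j>Cx^\kappa\lambda(j)^\gamma\big)\le e^{-x\lambda(j)}=(e^3+j)^{-x},\qquad x\ge1.
\end{equation}
With $x=2$, the Borel-Cantelli lemma gives $\limsup_j\Delta_j/\lambda(j)^\gamma\le C$ a.s. The law of the iterated logarithm for $W$ then shows that $S_t^2+\hat S_t^2=O(t\log\log t)$ and $y_t\to1$. By Proposition~\ref{linear},
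\begin{equation}\label{R small}
\cR_t=O(\log\log t)\qquad a.s.,
\end{equation}
and \eqref{as upper} follows.

Now let $H<\frac12$, so that $\kappa=\gamma=1$. For $y\ge0$, take $x=2+y/\lambda(j)$ in \eqref{tail} and sum over $j$. This shows that $\sup_j(\Delta_j-2C\lambda(j))_+$ has an exponential tail. The same argument applies to the variables $\sup_{j\le t\le j+1}W_t^2/t$, $j\ge1$, whose $L^p$ norms are at most $Cp$. We obtain $\zeta_1\ge0$ with $\E e^{c\zeta_1}\le C$ such that, for all $t\ge1$,
\[
|S_t-\sigma W_t|+|\hat S_t-\sigma W_t|+W_t^2/t\le u_t:=C\lambda(t)+\zeta_1 .
\]
In particular $|S_t|+|\hat S_t|\le u_t+2\sigma\sqrt{tu_t}$. If $C_1$ is large and $t\ge C_1(1+\zeta_1)$, then $u_t\le t$ and $y_t\ge\frac12$. Proposition~\ref{linear} then gives $\cR_t\le Cu_t$. Hence \eqref{kmt} holds with $\zeta=C_2(1+\zeta_1)$ for a large constant $C_2$.
\end{proof}

\section{The optimality and the Berry-Ess\'een bounds}

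\subsection{The optimality}
Put $v_T=(\log T)^\gamma$ if $H\le\frac58$, and $v_T=T^{(8H-5)/64}$ if $\frac58<H<\frac34$.

\begin{prop}\label{prop lower}
Let $S^*$ be $S$ or $\hat S$. For all sufficiently large $T$ and every coupling of $X$ with a standard Brownian motion $W$,
\[
P\Big(\sup_{T/2\le t\le T}|S^*_t-\sigma W_t|<c\,v_T\Big)\le CT^{-c}.
\]
\end{prop}
\begin{proof}
Call an event \emph{likely} if its complement has probability at most $CT^{-c}$. Let $n=\lfloor\sqrt T/8\rfloor$, let $1\le L\le T^{1/32}$, and consider the intervals
\[
I_i=\tfrac34T+i\sqrt T+[0,L],\qquad1\le i\le n.
\]
Write $S(I_i)$ and $W(I_i)$ for the increments over $I_i$. By Proposition~\ref{prop cov},
\begin{equation}\label{sparse}
|D|\le CT^{-1/2}\ \text{ on }I_i\times I_i,\qquad|K|\le CT^{-1/4}\ \text{ on }I_i\times I_j\quad(i\ne j).
\end{equation}
We claim that, for a suitable $L$, it is likely that
\begin{equation}\label{big increment}
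\max_{i\le n}|S(I_i)-\sigma W(I_i)|\ge c\,v_T .
\end{equation}

First, let $H\le\frac58$. Take $L=1$ if $H<\frac12$. If $H>\frac12$, take $L=\delta(\log T)^{1/(1-2\alpha)}$, with $\delta>0$ to be chosen. Put $\eta_i=L^{-1/2}\int_{I_i}X_u\dif u$. Keeping only the frequencies $|z|\le1/L$ in \eqref{r}, we find $L^{-1}\iint_{I_i^2}K^0\ge cL^{2H-1}=cL^\alpha$. By \eqref{sparse} and Corollary~\ref{blocks},
\[
cL^\alpha\le\E\eta_i^2\le CL^\alpha,\qquad|\E\eta_i\eta_j|\le CLT^{-1/4}\quad(i\ne j).
\]
Sudakov's minoration \cite{LT} gives $\E\max_i\eta_i\ge c\sqrt{L^\alpha\log T}$. By Gaussian concentration, it is likely that $\max_i\eta_i^2\ge c_1L^\alpha\log T$.

The variable $\int_{I_i}X_u^2\dif u-\eta_i^2$ is the squared norm of an orthogonal projection of $X|_{I_i}$. Hence
\[
F_i:=S(I_i)-(\eta_i^2-\E\eta_i^2)=\sum_k\mu_k(\xi_k^2-1),\qquad\mu_k\ge0,\quad\sum_k\mu_k^2\le\|K_{I_i}\|_\HS^2\le CL,
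\]
with independent standard normal $\xi_k$. For $z\ge0$ it follows that $\E e^{-zF_i}\le\exp(z^2\sum_k\mu_k^2)\le e^{CLz^2}$. So it is likely that $F_i\ge-C\sqrt{L\log T}$ and $|W(I_i)|\le C\sqrt{L\log T}$ for all $i$. Altogether, it is likely that
\[
\max_i\big(S(I_i)-\sigma W(I_i)\big)\ge c_1L^\alpha\log T-C_1\sqrt{L\log T},
\]
where $c_1,C_1$ do not depend on $\delta$. For $H<\frac12$ this gives \eqref{big increment}. For $H>\frac12$ the right side equals $(c_1\delta^\alpha-C_1\delta^{1/2})(\log T)^\gamma$, and we choose $\delta$ small.

Second, let $H>\frac58$ and $L=T^{1/32}$. By \eqref{r} and \eqref{sparse},
\[
\E S(I_i)^2=2\iint_{I_i^2}K(u,v)^2\dif u\dif v=\sigma^2L-2\int_\R r(y)^2(|y|\wedge L)\dif y+O(L^2T^{-1/2})\le\sigma^2L-cL^{2\alpha}.
\]
In Wick's formula for the covariance of $S(I_i)^2$ and $S(I_j)^2$, every pairing links $I_i$ with $I_j$. This covariance is therefore at most $CL^4T^{-1/4}$ for $i\ne j$, and at most $CL^4$ for $i=j$. Thus $n^{-1}\sum_iS(I_i)^2$ has variance at most $CT^{-1/8}$, and so does $n^{-1}\sum_i\sigma^2W(I_i)^2$. It is likely that both averages are within $1$ of their means. In that case the triangle inequality in $\R^n$ gives
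\[
\max_i|S(I_i)-\sigma W(I_i)|\ge\sqrt{\sigma^2L-1}-\sqrt{\sigma^2L-cL^{2\alpha}+1}\ge cL^{2\alpha-1/2}=c\,v_T .
\]
This proves \eqref{big increment}, and with it the proposition for $S$.

Third, we pass to $\hat S=S+S'/(2\theta)$. Solving this differential equation and integrating by parts, we get, for $t\ge T/2$,
\begin{align*}
S_t-\sigma W_t={}&2\theta\int_{T/2}^te^{-2\theta(t-u)}(\hat S_u-\sigma W_u)\dif u\\
&+e^{-2\theta(t-T/2)}(S_{T/2}-\sigma W_{T/2})-\sigma\int_{T/2}^te^{-2\theta(t-u)}\dif W_u .
\end{align*}
For $\frac34T\le t\le T$, the second term has exponentially small $L^2$ norm, and the third is Gaussian with bounded variance. Hence it is likely that, at all $2n$ endpoints of the intervals $I_i$,
\[
|S_t-\sigma W_t|\le\sup_{T/2\le u\le T}|\hat S_u-\sigma W_u|+C\sqrt{\log T}.
\]
Since $\sqrt{\log T}=o(v_T)$, the result for $\hat S$ follows from \eqref{big increment}.
\end{proof}

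\begin{proof}[Proof of Theorem~\ref{thm lower}]
We have $\cR_t=o(v_t)$ a.s. For $H\le\frac58$ this follows from \eqref{R small}, which is a property of $X$ alone. For $H>\frac58$, use \eqref{increment} and \eqref{sup X} with $p=2\log j$ and the Borel-Cantelli lemma. They give $|S_t|+|\hat S_t|=O(\sqrt t\log t)$, so that $\cR_t=O(\log^2t)$ by Proposition~\ref{linear}.

Now apply Proposition~\ref{prop lower} to $-W$ along $T=2^m$, and use the Borel-Cantelli lemma. It remains to note that $[T/4,T]\supset[2^{m-1},2^m]$ when $2^m\le T<2^{m+1}$.
\end{proof}

\subsection{The Berry-Ess\'een bounds}

\begin{proof}[Proof of Theorem~\ref{thm functional}]
By conditioning, every coupling of the two laws on $C[\varepsilon,1]$ lifts to a coupling of $X$ with a Brownian motion on $[0,\infty)$. The lower bound therefore follows from Proposition~\ref{prop lower} and \eqref{R small}.

For the upper bound, use the coupling of Proposition~\ref{coupling}. Summing \eqref{tail} over $j$ for $x\ge2$ shows that $\sup_j\Delta_j/\lambda(j)^\gamma$ has moments of all orders. Hence, for every $q\ge1$,
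\[
\Big\|\max_{j\le T}\Delta_j\Big\|_q\le C_q(\log T)^\gamma,\qquad\Big\|\sup_{t\le T}(|S_t|+|\hat S_t|)\Big\|_q\le C_q\sqrt T .
\]
On $[\varepsilon T,T]$ we have $y_t\ge\varepsilon y_{\varepsilon T}$. Proposition~\ref{linear}, Lemma~\ref{negative} and H\"older's inequality thus give $\|\sup_{\varepsilon T\le t\le T}\cR_t\|_p\le C_{p,\varepsilon}$ for large $T$. Brownian scaling completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm cramer}]
We use the following result of Rudzkis, Saulis and Statulevi\v cius, in the form of \cite[Theorem 2.1]{DJS}. Let $F$ have mean $0$ and variance $1$, and let its cumulants of order $j\ge3$ be at most $(j-2)!\,\Lambda^{2-j}$ in absolute value. Then, with universal constants,
\begin{equation}\label{RSS}
P(F\ge x)=\bar\Phi(x)\,e^{O(x^3/\Lambda)}\Big(1+O\Big(\frac{1+x}\Lambda\Big)\Big),\qquad0\le x\le c\Lambda .
\end{equation}

Let $b=z\theta\sigma/(a\sqrt T)$, which is small when $z\le c\sqrt T$. By \eqref{exact},
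\begin{align*}
\{\pm\hat\Theta_T>z\sqrt T\}&=\big\{\mp\theta\hat S_T-bS_T>b(aT+d_T)\big\},\\
\{\pm\tilde\Theta_T>z\sqrt T\}&=\Big\{\mp S_T>\pm d_T\pm aT\Big(1-\big(1\pm\tfrac b{2H\theta}\big)^{-2H}\Big)\Big\}.
\end{align*}
Since $H<\frac12$, the functions $\rho=\psi^2$ and $|t|\rho(t)^2$ are integrable. Proposition~\ref{prop cov} then gives $d_T=O(1)$ and
\[
\E S_T^2=2\|K_{[0,T]}\|_\HS^2=\sigma^2T+O(1),\qquad\E[S_TX_T^2]=2\int_0^TK(u,T)^2\dif u=O(1).
\]
So the two random variables in the events above have variances $(\theta\pm b)^2\sigma^2T+O(1)$ and $\sigma^2T+O(1)$. After normalization, each event takes the form $\{F>z'\}$, with $\E F^2=1$ and $|z'-z|\le C(1+z^2)/\sqrt T$.

As $\|K_{[0,T]}\|_\op+K(T,T)\le C$, we can write $F=\sum_k\mu_k(\xi_k^2-1)$ with $|\mu_k|\le C/\sqrt T$. Its law is continuous, and its $j$th cumulant is $2^{j-1}(j-1)!\sum_k\mu_k^j$. Hence \eqref{RSS} applies to $F$ and $-F$ with $\Lambda=c\sqrt T$, and
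\[
\Big|\log\frac{P(F>x)}{\bar\Phi(x)}\Big|\le C\,\frac{1+|x|^3}{\sqrt T},\qquad-1\le x\le c\sqrt T .
\]
If the constant $c$ in the theorem is small enough, then $-1\le z'\le2z+1$ and we may take $x=z'$. Finally, $|(\log\bar\Phi)'(x)|\le C(1+|x|)$, so replacing $\bar\Phi(z')$ by $\bar\Phi(z)$ changes the logarithm by at most $C(1+z^3)/\sqrt T$.
\end{proof}

\section{Appendix}

\begin{lemma}\label{elementary}
For $L\ge1$,
\[
\int_{-L}^L\rho\le CL^\alpha,\qquad\int_L^\infty\rho^2\le CL^{4H-3}\le CL^{2\alpha-1},\qquad\int_\R\rho(y)^2(|y|\wedge L)\dif y\le CL^{2\alpha}.
\]
When $H\le\frac58$, we also have
\[
\rho*\rho(t)\le C(1+|t|)^\alpha\rho(t),\quad\rho*\rho*\rho(t)\le C(1+|t|)^{2\alpha}\rho(t),\quad\rho*\psi(t)\le C(1+|t|)^\alpha\psi(t),
\]
and $\int_{-L}^L(1+|t|)^{2\alpha}\rho(t)^2\dif t\le C\omega(L)$.
\end{lemma}
\begin{proof}
Only the convolutions need comment. For $H<\frac12$, split the integral at $|u|=|t|/2$ and use that $\rho$ is integrable. For $H>\frac12$, use
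\[
\int_\R(1+|t-u|)^{-b}(1+|u|)^{-b'}\dif u\le C(1+|t|)^{1-b-b'},\qquad b,b'<1<b+b'.
\]
This applies in all three cases because $\alpha<\frac13$.
\end{proof}

In the next three lemmas $H\le\frac58$, and we use Notation~\ref{tree}. Note that $|h_J|\le\sqrt{2/|J|}\,\one_J$ for all $J\in\cT$. Write $X=K^{1/2}\xi$ on $[0,N]$, and put
\[
A(h,g)=K^{1/2}hK^0gK^{1/2},\qquad\text{so that}\qquad\cE_X^0(h,g)=\ip{\xi,A(h,g)\xi}-s^2\ip{h,g}.
\]

\begin{lemma}\label{level}
Let $1\le l\le L$, and let $|g|\le\one_I$ for an interval $I$ of length at most $l$. Then
\begin{align}
\sum_{J\in\cT_L:\ \operatorname{dist}(J,I)\ge d}\|A(h_J,g)\|_\HS^2&\le CL^{\alpha-1}l^{1+\alpha}d^{4H-3}\qquad(d\ge1),\label{far}\\
\sum_{J\in\cT_L}\|A(h_J,g)\|_\HS^2&\le C(l/L)^{1/2}\omega(L),\label{levelHS}\\
\sum_{J\in\cT_L}\|A(h_J,g)\|_\op^2&\le CL^{2\alpha-1}l^{2\alpha}.\label{levelop}
\end{align}
\end{lemma}
\begin{proof}
We have $\|A(h_J,g)\|_\HS^2\le2L^{-1}\|K_J\|_\op\|K_I\|_\op\|\one_JK^0\one_I\|_\HS^2$. Over the intervals $J$ in \eqref{far}, the last factors add up to at most $Cl\int_d^\infty\rho^2$. With Corollary~\ref{blocks}, this proves \eqref{far}.

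For $d=L$, the bound in \eqref{far} is at most $C(l/L)^{1-\alpha}L^{2\alpha-1}l^{2\alpha}$. Since $\alpha\le\frac14$, it is dominated by the right sides of both \eqref{levelHS} and \eqref{levelop}. At most four intervals $J$ remain. For these we write
\[
A(h_J,g)=(K^{1/2}\one_J)\,h_J\,\big(\one_J(K^0)^{1/2}\big)\big((K^0)^{1/2}\one_I\big)\,g\,(\one_IK^{1/2}).
\]
H\"older's inequality with four factors in $\mathcal S_8$ gives
\[
\|A(h_J,g)\|_\HS^2\le\frac2L\|K_J\|_{\mathcal S_4}\|K_J^0\|_{\mathcal S_4}\|K_I^0\|_{\mathcal S_4}\|K_I\|_{\mathcal S_4}\le C(l/L)^{1/2}\omega(L).
\]
The same factorization with operator norms gives $\|A(h_J,g)\|_\op^2\le CL^{2\alpha-1}l^{2\alpha}$.
\end{proof}

\begin{lemma}\label{Z0}
For every node $t$ and $x\ge1$, we have $\|Z_X^0\one_{[0,t)}\|_{x\lambda(t)}\le Cx\sqrt{\ell(t)}$.
\end{lemma}
\begin{proof}
We may assume $t\ge1$. Let $f=\one_{[0,t)}$, and let $I_L$ be the dyadic interval of length $L$ that contains $t$. For $L\le N$, let $P_L$ be the operator of averaging over dyadic intervals of length $L$, and put $P_{2N}=0$. By \eqref{Z def},
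\[
\ip{h_J,Z_X^0f}=\cE_X^0(h_J,g_L)\quad(J\in\cT_L),\qquad\text{where}\quad g_L=f-\tfrac12(P_Lf+P_{L/2}f).
\]
The function $g_L$ is supported in $I_L$. It vanishes unless $I_L\in\cT$, and hence unless $L\ge\ell(t)$. Extended by zero to $\R$, it has total variation at most $4$, and
\begin{equation}\label{g}
|g_L|\le1,\qquad\int|g_L|\le2(L\wedge t),\qquad|g_L|\le2t/L\ \text{ on }[t,N).
\end{equation}

First, we bound the means. For $J\in\cT_L$ we have $\E\cE_X^0(h_J,g_L)=\ip{h_J,m_L}$, where
\[
m_L(u)=\int_\R r(y)^2\big(g_L(u-y)-g_L(u)\big)\dif y+\int r(u-v)D(u,v)g_L(v)\dif v .
\]
Put $l=L\wedge t$. Then $\int|g_L(u-y)-g_L(u)|\dif u\le4(|y|\wedge l)$. By Lemma~\ref{elementary}, \eqref{g} and the monotonicity of $(1+v)^\alpha\rho(v)$,
\[
\int_0^N|m_L|\le Cl^{2\alpha}+C\int|g_L|\,\psi\,(\rho*\psi)\le Cl^{2\alpha}+C\int_0^{2l}(1+v)^\alpha\rho(v)\dif v\le Cl^{2\alpha}.
\]
The members of $\cT_L$ are disjoint, so
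\begin{equation}\label{means}
\|\E Z_X^0f\|^2\le\sum_L\frac2L\Big(\int_0^N|m_L|\Big)^2\le C\sum_LL^{-1}(L\wedge t)^{4\alpha}\le C\omega(t).
\end{equation}

Put $A_J=A(h_J,g_{|J|})$. Call $J$ \emph{local} if $|J|\le t/8$ and $\operatorname{dist}(J,t)\le t/4$. We claim that, for the local and the non-local indices separately, the quantities in Lemma~\ref{chaos} satisfy
\begin{equation}\label{M}
M_1^2\le C\lambda(t)\omega(t),\qquad M_2^2+M_3^2\le C\omega(t),\qquad M_4\le C\ell(t)^{2\alpha-1/2}.
\end{equation}
The lemma then follows from Lemma~\ref{chaos} with $p=x\lambda(t)$, together with \eqref{means} and \eqref{scales}.

Second, consider the non-local indices. If $L\le t/8$, a non-local $J\in\cT_L$ is at distance at least $t/8$ from $I_L$. By \eqref{far}, these indices contribute to $M_1^2$, and hence to $M_2^2$, at most
\[
C\sum_{L\le t/8}L^{2\alpha}t^{4H-3}\le Ct^{4\alpha-1}.
\]
If $L>t/8$, split $g_L=g_L\one_{[0,t)}+g_L\one_{[t,N)}$. Apply Lemma~\ref{level} with $l=L\wedge t$ to the first part, and with $l=L$ to the second part divided by $2t/L$. The contributions to $M_1^2$ and $M_2^2$ are at most
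\[
C\sum_{L>t/8}(t/L)^{1/2}\omega(L)\le C\omega(t)\qquad\text{and}\qquad C\sum_{L>t/8}L^{2\alpha-1}t^{2\alpha}\le Ct^{4\alpha-1}.
\]
Since $M_3\le M_1$, $M_4\le M_2$ and $\ell(t)\le Ct$, we obtain \eqref{M}.

Third, consider the local indices. Only the lengths $\ell(t)\le L\le t/8$ contribute. By \eqref{levelHS} and \eqref{levelop},
\[
M_1^2\le C\lambda(t)\omega(t),\qquad M_2^2\le C\sum_{\ell(t)\le L\le t/8}L^{4\alpha-1}\le C\omega(t)\,\ell(t)^{4\alpha-1}.
\]
All the intervals $J$ and $I_L$ involved lie in $Q=[t/2,3t/2]\cap[0,N]$. On $Q^2$ we have $\psi(u)\psi(v)\le C\rho(u-v)$, and hence $|K(u,v)|\le C\rho(u-v)$. Let $b$ be a vector indexed by the local $J$, with $\|b\|\le1$, and let $b_L$ be the Euclidean norm of its restriction to $\cT_L$. Then $\sum_Jb_JA_J=K^{1/2}\mathcal MK^{1/2}$, where the kernel $\mathcal M$ is supported in $Q^2$ and
\[
|\mathcal M(u,v)|\le C\rho(u-v)w(v),\qquad w=\sum_Lb_LL^{-1/2}\one_{I_L}.
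\]
Here $\|w\|^2=\sum_{L,L'}b_Lb_{L'}(L\wedge L')/\sqrt{LL'}\le C$. Lemma~\ref{elementary} and Young's inequality give
\[
\|K^{1/2}\mathcal MK^{1/2}\|_\HS^2=\operatorname{tr}(\mathcal M^*K\mathcal MK)
\le C\iint_{Q^2}w(v)w(v')\big(\rho\cdot(\rho*\rho*\rho)\big)(v-v')\dif v\dif v'\le C\omega(t).
\]
This is the bound on $M_3$. When $H<\frac58$, the bound on $M_4$ follows from $M_4\le M_2$.

Finally, let $H=\frac58$, so that $\rho(u)\le|u|^{-3/4}$. We must show that $M_4\le C$. The Hardy-Littlewood-Sobolev inequality \cite[Theorem 4.3]{LL} states that
\[
\iint\frac{|f_1(u)f_2(v)|}{|u-v|^{3/4}}\dif u\dif v\le C_{q_1}\|f_1\|_{L^{q_1}}\|f_2\|_{L^{q_2}},\qquad q_1,q_2>1,\quad\frac1{q_1}+\frac1{q_2}=\frac54 .
\]
With $q_1=q_2=\frac85$, it gives $\|K^{1/2}f_1\|\le C\|f_1\|_{L^{8/5}}$ for $f_1$ supported in $Q$. By duality, for unit vectors $e,e'\in L^2$, the functions $\varphi=\one_QK^{1/2}e$ and $\varphi'=\one_QK^{1/2}e'$ have $L^{8/3}$ norm at most $C$. With $q_1=\frac83$ and $q_2=\frac87$, and then H\"older's inequality, we get
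\[
|\ip{\varphi,\mathcal M\varphi'}|\le C\|\varphi\|_{L^{8/3}}\|w\varphi'\|_{L^{8/7}}\le C\|\varphi\|_{L^{8/3}}\|w\|\,\|\varphi'\|_{L^{8/3}}\le C .
\]
This completes the proof of \eqref{M}.
\end{proof}

\begin{lemma}\label{Z1}
For every node $t$ and $x\ge1$, we have $\|Z_X^1\one_{[0,t)}\|_{x\lambda(t)}\le Cx\sqrt{\ell(t)}$.
\end{lemma}
\begin{proof}
Again we may assume $t\ge1$. Put $\nu=\max(\alpha,\frac18)\le\frac14$ and $\bar\psi(u)=(1+|u|)^{(\nu-1)/2}\ge\psi(u)$. The kernel
\[
\bar K(u,v)=\bar\psi(u-v)^2+\bar\psi(u)\bar\psi(v)
\]
is positive semidefinite by P\'olya's criterion. It satisfies $|K|\le C\bar K$ and $\|\bar K_J\|_\op\le C|J|^\nu$ for $J\in\cT$. For $J=[(k-1)L,kL)\in\cT$, define
\[
e_J=L^{\nu-1}\int_J\bar\psi^2\le CL^{2\nu-1}k^{\nu-1}.
\]

First, we show that $\E\big[\cE_X^1(h_J,h_I)^2\big]\le Ce_Je_I$. The variance is at most
\[
2\|K^{1/2}h_JDh_IK^{1/2}\|_\HS^2\le\frac C{|J||I|}\|K_J\|_\op\|K_I\|_\op\|\one_JD\one_I\|_\HS^2\le Ce_Je_I .
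\]
The mean is at most $C(|J||I|)^{-1/2}\ip{\one_J\bar\psi,\bar K(\one_I\bar\psi)}$ in absolute value. By the Cauchy-Schwarz inequality for $\bar K$, this is at most $C\sqrt{e_Je_I}$.

Second, for every $y>0$,
\[
\sum_{J:\ \tau(J)\ge y}e_J\le C\sum_{L\ge y\vee1}L^{2\nu-1}\sum_{1\le k\le L/y}k^{\nu-1}\le Cy^{-\nu}(y\vee1)^{3\nu-1}\le Cy^{-1/2}.
\]
Let $I_L=[(k-1)L,kL)\in\cT$ contain $t$. Then $kL\ge t$, and \eqref{Z def} gives
\[
\|Z_X^1h_{I_L}\|_2^2\le Ce_{I_L}\tau(I_L)^{-1/2}\le CL^{\nu-1}(kL)^{\nu-1/2}\le CL^{\nu-1}t^{\nu-1/2}.
\]

Third, the Haar expansion of $\one_{[0,t)}$ involves only the functions $h_{I_L}$, with coefficients at most $\sqrt{2/L}\,(L\wedge t)$ in absolute value. Hence
\[
\|Z_X^1\one_{[0,t)}\|_2\le Ct^{\nu/2-1/4}\sum_L(L\wedge t)L^{\nu/2-1}\le Ct^{\nu-1/4}.
\]
By the last assertion of Lemma~\ref{chaos}, the norm of order $x\lambda(t)$ is at most $Cx\lambda(t)t^{\nu-1/4}$. When $H<\frac58$ we have $\nu<\frac14$, so this is at most $Cx$. When $H=\frac58$ it equals $Cx\sqrt{\ell(t)}$.
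\end{proof}

\begin{lemma}\label{negative}
For every $q\ge1$, we have $\E y_t^{-q}\le C_q$ for all sufficiently large $t$.
\end{lemma}
\begin{proof}
We may assume that $q$ is an integer. Write $aty_t=\sum_k\mu_k\xi_k^2$, where the $\mu_k$ are the eigenvalues of $K_{[0,t]}$. For large $t$ we have $0\le\mu_k\le\mu:=Ct^\alpha$ and $\sum_k\mu_k\ge at/2$. For $z\ge0$, concavity gives $\log(1+2z\mu_k)\ge(\mu_k/\mu)\log(1+2z\mu)$. Hence $\E e^{-zaty_t}\le(1+2z\mu)^{-n}$, where $n=at/(4\mu)\to\infty$. Once $n\ge2q$,
\[
\E(aty_t)^{-q}\le\frac1{\Gamma(q)}\int_0^\infty\frac{z^{q-1}\dif z}{(1+2z\mu)^n}=\frac{\Gamma(n-q)}{(2\mu)^q\Gamma(n)}\le(\mu n)^{-q}=\Big(\frac4{at}\Big)^q.\qedhere
\]
\end{proof}

\end{document}
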